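\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\title{A Short Proof of Nearly Optimal Regret for\\ Adversarial Kernelized Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Iwazaki's $O(\sqrt{T\gamma_T\log|\X|})$ regret bound for kernelized Exp3, where $T$ is the horizon, $\gamma_T$ the maximum information gain, and $\X$ the input domain. The algorithm, the parameter range, the adaptive adversary, and all constants are unchanged. Everything needed about $\gamma_T$ is read off from one determinant, without Gaussian process lemmas, auxiliary random samples, the matrix Jensen inequality, or optimal design theory. We also show that a modified weight update needs no exploration distribution and controls the regret against the best point in hindsight.
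\end{abstract}

\section{Introduction}
\label{sec:intro}

In the adversarial kernelized bandit (KB) problem, an opponent picks a new reward function in every round from a ball of a reproducing kernel Hilbert space (RKHS), and the learner sees one value of it. Iwazaki~\citep{iwazaki} proved that an exponential-weight algorithm, kernelized Exp3, has regret $O(\sqrt{T\gamma_T\log|\X|})$. The same paper shows that this rate is nearly optimal for the squared exponential kernel and for Mat\'ern kernels of smoothness $\nu>1$. Zhang, Qiu, Scarlett, and Jamieson~\citep{zhang} obtained the same rate independently.

The difficulty lies in the \emph{width} of the reward estimator, a quadratic form that controls its bias and its variance. Two bounds on the width are needed, and neither may depend on the feature dimension. A bound on its \emph{maximum} keeps the exponential weights stable, and a bound on its \emph{average} under an arbitrary distribution determines the regret. The existing proofs develop separate tools for the two. We observe that the greedy estimate behind the first bound also gives the second, by one chain of inequalities.

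\paragraph{Contributions.}
\begin{itemize}
\item In Sec.~\ref{sec:main}, we reprove the main theorem of \citep{iwazaki} (Theorem~3.1 there) exactly as stated. The proof consists of a determinant estimate, a moment inequality, and a telescoping sum. Appendices~\ref{app:width}--\ref{app:main} contain all of it and use only elementary linear algebra and probability.
\item In Sec.~\ref{sec:free}, we remove the need for the maximum bound by changing the weight update. The resulting algorithm has no exploration distribution and no mixing ratio, and its guarantee holds for a stronger notion of regret. This result is a supplement and is not used in Sec.~\ref{sec:main}.
\end{itemize}
Tab.~\ref{tab:summary} compares the ingredients of the proofs.

\begin{table}[t]
\centering\small
\caption{How each analysis bounds the width in terms of $\gamma_T$.}
\label{tab:summary}
\begin{tabular}{llp{2.9cm}p{4.1cm}l}
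\toprule
Analysis & Exploration & Maximum width & Average width & Adversary\\
\midrule
\citep{iwazaki} & greedy & posterior variance inequality of \citep{srinivas} & i.i.d.\ sample, matrix Jensen, exchangeability, and \citep{srinivas} & adaptive\\[2pt]
\citep{zhang} & G-optimal & optimal design theory & effective dimension and a conversion lemma & oblivious\\
\midrule
Sec.~\ref{sec:main} & greedy & one determinant & the same determinant & adaptive\\
Sec.~\ref{sec:free} & none & not needed & one determinant & adaptive\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

Adversarial KB was studied by Chatterji, Pacchiano, and Bartlett~\citep{chatterji} for rewards of the form $k(z,\cdot)$, and by Takemori and Sato~\citep{takemori} for general RKHS rewards. Their rates are suboptimal for Mat\'ern kernels. The closest works to ours are \citep{iwazaki,zhang}. The algorithm and theorem of Sec.~\ref{sec:main} belong to \citep{iwazaki}. From both papers we take the plan of cancelling the regularization bias by a bonus and then bounding the average and maximum widths.

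Several of our tools are older. The exponential-weight argument is that of Exp3~\citep{auer} and its linear versions~\citep{bartlett,bubeck,zimmert}, and the regularized estimator appears in \citep{camilleri}. The decay of the largest variance along a greedy sequence is well known~\citep{srinivas,vakili}; we reprove it in one line. Our passage from the greedy sequence to an arbitrary distribution follows the pattern of Nemhauser, Wolsey, and Fisher~\citep{nemhauser}: add the competitor to the greedy solution, and bound the gain by the largest marginal gain. Janz, Akhavan, and Tsybakov~\citep[Theorem~1]{janz} use a related split of the effective dimension into a low-rank part and a residual trace.

The update in Sec.~\ref{sec:free} combines Catoni's soft truncation~\citep{catoni} with a variance bonus of the kind used in \citep{auer,bartlett}. Robust mean estimation is applied to stochastic KB in \citep{camilleri}, and truncation is paired with a bonus for heavy-tailed linear bandits in \citep{zhao}. For multi-armed bandits, explicit exploration was removed by the implicit exploration method~\citep{kocak,neu}. We do not know of an earlier use of our particular update.

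\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem setting.}
Let $\X$ be a finite set. In round $t=1,\dots,T$, the environment draws $f_t:\X\to\R$, and the learner draws $x_t\sim P_t$ and observes $f_t(x_t)$. Both draws may depend on the history $H_{t-1}=(x_i,f_i(x_i))_{i<t}$, and they are conditionally independent given it. The regret is
\[
\bar R_T=\max_{x\in\X}\E[R_T(x)],\qquad R_T(x)=\sum_{t=1}^T\bigl(f_t(x)-f_t(x_t)\bigr).
\]

\begin{assumption}
\label{asmp}
The learner knows a nonzero positive semidefinite kernel $k$ with $k(x,x)\le1$ on $\X$, and a constant $B>0$. Every $f_t$ lies in the RKHS of $k$ and satisfies $\|f_t\|_k\le B$.
\end{assumption}

We write $P[g]=\sum_xP(x)g(x)$ for a distribution $P$, and $\|v\|_A^2=v^\top Av$.

\paragraph{Feature representation.}
Factor the kernel matrix as $k(x,y)=\psi(x)^\top\psi(y)$ with $\psi(x)\in\R^{|\X|}$. An RKHS function $f=\sum_yc_yk(y,\cdot)$ equals $\psi(\cdot)^\top\theta$ for $\theta=\sum_yc_y\psi(y)$, and $\|\theta\|_2^2=\sum_{x,y}c_xc_yk(x,y)=\|f\|_k^2$. In particular $|f_t(x)|\le B$.

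\paragraph{Maximum information gain (MIG).}
Fix $\lambda\ge1$. The MIG $\gamma_T$ is the maximum of $\frac12\log\det(I+\lambda^{-1}[k(y_i,y_j)]_{i,j\le T})$ over $y_1,\dots,y_T\in\X$. Since $\det(I+A^\top A)=\det(I+AA^\top)$,
\begin{equation}
\label{eq:mig}
2\gamma_T=\max_{y_1,\dots,y_T\in\X}\log\det\Bigl(I+\frac1\lambda\sum_{i=1}^T\psi(y_i)\psi(y_i)^\top\Bigr).
\end{equation}

\section{A short analysis of the exponential-weight algorithm}
\label{sec:main}

Alg.~\ref{alg:exp3} is the kernelized Exp3 algorithm of \citep{iwazaki}. We first describe its two components.

\paragraph{Estimator.}
Put $\rho=\lambda/T$. For a distribution $P$ on $\X$, define
\[
\Sigma_P=\sum_xP(x)\psi(x)\psi(x)^\top,\qquad G_P=\Sigma_P+\rho I,\qquad s_P(x)=\|\psi(x)\|_{G_P^{-1}}.
\]
We call $s_P$ the \emph{width}, and abbreviate $s_t=s_{P_t}$. The reward estimator in round $t$ is
\begin{equation}
\label{eq:est}
\hat f_t(x)=\psi(x)^\top G_{P_t}^{-1}\psi(x_t)\,f_t(x_t).
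\end{equation}

\paragraph{Exploration distribution.}
Choose points $z_1,z_2,\dots$ greedily, breaking ties arbitrarily:
\begin{equation}
\label{eq:greedy}
z_{n+1}\in\argmax_{x\in\X}\|\psi(x)\|^2_{V_n^{-1}},\qquad V_n=\lambda I+\sum_{i=1}^n\psi(z_i)\psi(z_i)^\top .
\end{equation}
For a mixing ratio $\alpha\in(0,1)$, let $\pi$ be the empirical distribution of $z_1,\dots,z_M$, where $M=\lceil T\alpha\rceil$. In \citep{iwazaki} this rule is called maximum variance reduction and is written with the Gaussian process posterior variance. That variance equals $\lambda\|\psi(x)\|^2_{V_n^{-1}}$ by the Woodbury identity, so the two descriptions agree.

\begin{algorithm}[t]
\caption{Kernelized Exp3 \citep{iwazaki}}
\label{alg:exp3}
\begin{algorithmic}[1]
\REQUIRE $\X$, $k$, $T$, and parameters $\eta>0$, $\lambda\ge1$, $\alpha\in(0,1)$, $\beta>0$.
\STATE Compute $\pi$ from Eq.~\eqref{eq:greedy}, and let $Q_1$ be uniform on $\X$.
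\FOR{$t=1,\dots,T$}
\STATE Draw $x_t\sim P_t=\alpha\pi+(1-\alpha)Q_t$ and observe $f_t(x_t)$.
\STATE Set $u_t=\hat f_t+\beta s_t$ and $Q_{t+1}(x)=Q_t(x)e^{\eta u_t(x)}/Q_t[e^{\eta u_t}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regret upper bound.}
The following is the theorem that we reprove.

\begin{theorem}[Regret of kernelized Exp3; Theorem~3.1 of \citep{iwazaki}]
\label{thm:main}
Let Assumption~\ref{asmp} hold. Take $\lambda\ge1$, $\beta=B\sqrt{\lambda/T}$, and $\alpha=2\eta(2B\gamma_T+\beta\sqrt{\gamma_T})$, where $\eta>0$ is any learning rate for which $\alpha<1$. Then Alg.~\ref{alg:exp3} satisfies
\begin{equation}
\label{eq:main}
\bar R_T\le2\alpha BT+\frac{\log|\X|}{\eta}+8\eta(\lambda+T)B^2\gamma_T+4B\sqrt{\lambda T\gamma_T}.
\end{equation}
\end{theorem}

Substituting the learning rate into Eq.~\eqref{eq:main} gives the advertised rate.

\begin{corollary}[Tuned learning rate; Corollary~3.2 of \citep{iwazaki}]
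\label{cor:tuned}
In Theorem~\ref{thm:main}, fix $B$ and $\lambda$, and let $\eta=\Theta(\sqrt{\log|\X|/(T\gamma_T)})$. Then $\bar R_T=O(\sqrt{T\gamma_T\log|\X|})$.
\end{corollary}

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
The MIG enters only through the following deterministic lemma.

\begin{lemma}[Average and maximum width]
\label{lem:width}
Let $\lambda\ge1$, and let $P$ be any distribution on $\X$.
\begin{enumerate}
\item[(i)] $P[s_P^2]\le4\gamma_T$.
\item[(ii)] If $P\ge\alpha\pi$ pointwise, then $s_P(x)^2\le3\gamma_T/\alpha$ for every $x$.
\end{enumerate}
\end{lemma}

Each greedy step multiplies $\det V_n$ by $1+\max_x\|\psi(x)\|^2_{V_n^{-1}}$, which forces this maximum below $3\gamma_T/n$. Part~(ii) is this estimate at $n=M$. For part~(i), we continue the greedy sequence to $n=T$, in the analysis only, and add $V_T$ to a multiple of $\Sigma_P$. The proof is in Appendix~\ref{app:width}.

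The second lemma says that the squared width pays for the second moment and the bias together. It is proved in Appendix~\ref{app:moment} by expanding one quadratic form.

\begin{lemma}[Second moment and bias]
\label{lem:moment}
Fix a distribution $P$ and a function $f$ with $\|f\|_k\le B$. Draw $y\sim P$ and set $\hat f(x)=\psi(x)^\top G_P^{-1}\psi(y)f(y)$. Then, for every $x$,
\[
\E\bigl[\hat f(x)^2\bigr]+\frac1\rho\bigl(\E[\hat f(x)]-f(x)\bigr)^2\le B^2s_P(x)^2 .
\]
\end{lemma}

With these lemmas, the expected regret against $x$ in one round is at most a multiple of the expected increase of $\log Q_t(x)$, plus a constant. The increases telescope; see Appendix~\ref{app:main}.

\begin{remark}[Comparison with \citep{iwazaki,zhang}]
The inequality in Lemma~\ref{lem:width}(i) is known. It is the conclusion of the central Lemma~3.3 of \citep{iwazaki}. There it is proved by drawing $T+1$ independent points from $P$, applying Jensen's inequality to the matrix inverse, passing to posterior variances, exchanging sample points, and invoking \citep[Lemmas~5.3 and~5.4]{srinivas}. The greedy estimate is then needed in addition, for the maximum width. Our proof shows that the greedy estimate alone is enough. We also replace the three separately estimated regret terms of \citep[Appendix~D]{iwazaki} by one per-round inequality.

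The analysis in \citep{zhang} uses regularized G- and D-optimal designs to bound the regret by an effective dimension. A further lemma (Lemma~8 there; see \citep[Remark~3.4]{iwazaki}) compares that dimension with $\gamma_T$. We have not examined the proof of that lemma and claim no priority over it. Our saving relative to that route is that one argument replaces both the comparison and the design theory.
\end{remark}

\paragraph{Extension to a continuous domain.}
The discretization step of \citep[Corollary~3.6]{iwazaki} applies unchanged. Suppose that $\X\subset[0,1]^d$ and that all functions of norm at most $B$ are $L$-Lipschitz. Run Alg.~\ref{alg:exp3} on a $T^{-1/2}$-net of $\X$ with $O(T^{d/2})$ points. Restriction to the net increases neither RKHS norms nor $\gamma_T$, and moving the comparator to the net costs at most $L\sqrt T$. Corollary~\ref{cor:tuned} then gives $\bar R_T=O(\sqrt{T\gamma_T\log T})$.

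\section{Multiplicative-weight algorithm without an exploration distribution}
\label{sec:free}

The distribution $\pi$ has a single purpose in Sec.~\ref{sec:main}: it ensures $\eta u_t\le1$, so that $e^{\eta u_t}$ is bounded by a quadratic. Appendix~I of \citep{iwazaki} discusses whether a cheaper distribution could serve. In fact none is needed if the exponential is replaced by a function of linear growth.

\paragraph{Update.}
Let $P_1$ be uniform. In round $t$, draw $x_t\sim P_t$, compute $\hat f_t$ by Eq.~\eqref{eq:est}, and set
\begin{equation}
\label{eq:free}
P_{t+1}(x)\propto P_t(x)\Phi_t(x),\qquad
\Phi_t(x)=\eta\hat f_t(x)+\sqrt{1+\eta^2\hat f_t(x)^2+2\eta^2B^2s_t(x)^2}.
\end{equation}
The factor $\Phi_t(x)$ is always positive. We assume, as usual, that each draw uses fresh randomness, so that $x_t$ has law $P_t$ given $H_{t-1}$ and $f_1,\dots,f_t$.

\begin{theorem}[Regret without an exploration distribution]
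\label{thm:free}
Let Assumption~\ref{asmp} hold, and take $\lambda\ge1$ and $0<\eta\le1/(4B)$. Then the update in Eq.~\eqref{eq:free} satisfies
\[
\bar R_T\le\E\Bigl[\max_{x\in\X}R_T(x)\Bigr]\le\frac{2\log|\X|+\lambda}{\eta}+6\eta B^2T\gamma_T .
\]
\end{theorem}

With $\Lambda=2\log|\X|+\lambda$ and $\eta=B^{-1}\min\{1/4,\sqrt{\Lambda/(6T\gamma_T)}\}$, the right-hand side is at most $5B\sqrt{T\gamma_T\Lambda}+4B\Lambda$. The maximum over $x$ is inside the expectation, which is a stronger guarantee when the adversary is adaptive.

\paragraph{Proof sketch.}
The inequality $\sqrt{1+a}\le1+a/2$ bounds $\Phi_t$ by a quadratic in $\hat f_t$, however large $\hat f_t$ is. Up to a known factor, $1/\Phi_t$ is the same expression with the sign of $\hat f_t$ reversed. Hence Lemma~\ref{lem:moment} bounds the means of both. The first bound limits the total weight, and the second keeps the weight of every point from falling behind its reward. The full proof is in Appendix~\ref{app:free}.

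\section{Discussions}

\paragraph{Scope.}
We have reproved the regret upper bound for kernelized Exp3. The Nystr\"om variant and the lower bounds in \citep[Theorems~4.1 and~5.1]{iwazaki} are separate results, which we do not revisit.

\paragraph{Computation.}
The update in Eq.~\eqref{eq:free} avoids computing a design, but it still inverts an $|\X|\times|\X|$ matrix in each round. Combining it with the Nystr\"om approximation is a natural next step.

\section{Conclusion}

The regret bound for kernelized Exp3 follows, with its original constants, from the growth of one determinant and the expansion of one quadratic form. The same two facts yield an algorithm with no exploration distribution.

\begin{thebibliography}{99}
\small

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

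\bibitem{bartlett}
P.~Bartlett, V.~Dani, T.~Hayes, S.~Kakade, A.~Rakhlin, and A.~Tewari.
High-probability regret bounds for bandit online linear optimization.
In \emph{COLT}, 2008.

\bibitem{bubeck}
S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade.
Towards minimax policies for online linear optimization with bandit feedback.
In \emph{COLT}, 2012.

\bibitem{camilleri}
R.~Camilleri, K.~Jamieson, and J.~Katz-Samuels.
High-dimensional experimental design and kernel bandits.
In \emph{ICML}, 2021.

\bibitem{catoni}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem{chatterji}
N.~Chatterji, A.~Pacchiano, and P.~Bartlett.
Online learning with kernel losses.
In \emph{ICML}, 2019.

\bibitem{iwazaki}
S.~Iwazaki.
Nearly optimal algorithms for adversarial kernelized bandits.
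arXiv:2605.10299, 2026.

\bibitem{janz}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov.
Maximum effective dimension and information gain.
arXiv:2608.24450, 2026.

\bibitem{kocak}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations.
In \emph{NeurIPS}, 2014.

\bibitem{nemhauser}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem{neu}
G.~Neu.
Explore no more: Improved high-probability regret bounds for non-stochastic bandits.
In \emph{NeurIPS}, 2015.

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{ICML}, 2010.

\bibitem{takemori}
S.~Takemori and M.~Sato.
Approximation theory based methods for RKHS bandits.
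In \emph{ICML}, 2021.

\bibitem{vakili}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.~Shiu.
Optimal order simple regret for Gaussian process bandits.
In \emph{NeurIPS}, 2021.

\bibitem{zhang}
Y.-J. Zhang, H.~Qiu, J.~Scarlett, and K.~Jamieson.
Near-optimal regret in adversarial kernel bandits.
arXiv:2605.26585, 2026.

\bibitem{zhao}
C.~Zhao, S.~Ito, and S.~Li.
Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond.
arXiv:2508.13679, 2025.

\bibitem{zimmert}
J.~Zimmert and T.~Lattimore.
Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits.
In \emph{COLT}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:width}}
\label{app:width}

Let $m_n=\max_x\|\psi(x)\|^2_{V_n^{-1}}$. Since $I\preceq V_0\preceq V_1\preceq\cdots$ and $\|\psi(x)\|_2\le1$, we have $1\ge m_0\ge m_1\ge\cdots$. The rank-one update in Eq.~\eqref{eq:greedy} gives $\det V_{n+1}=(1+m_n)\det V_n$. On $[0,1]$ we have $\log(1+m)\ge m\log2\ge\frac23m$. Hence, by Eq.~\eqref{eq:mig}, for every $n\le T$,
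\begin{equation}
\label{eq:det}
\tfrac23\,n\,m_n\le\sum_{i=0}^{T-1}\log(1+m_i)=\log\det\frac{V_T}{\lambda}\le2\gamma_T .
\end{equation}

\paragraph{Part (i).}
Let $a_j\ge0$ be the eigenvalues of $T\Sigma_P/\lambda$. Then $P[s_P^2]=\tr(G_P^{-1}\Sigma_P)=\sum_ja_j/(1+a_j)$, and
\begin{align*}
2P[s_P^2]
&\le\log\det\frac{\lambda I+2T\Sigma_P}{\lambda}
\le\log\det\frac{V_T+2T\Sigma_P}{\lambda}\\
&\le\log\det\frac{V_T}{\lambda}+2T\tr(V_T^{-1}\Sigma_P)
\le2\gamma_T+6\gamma_T .
\end{align*}
The first step is $2a/(1+a)\le\log(1+2a)$ for $a\ge0$, which follows by comparing derivatives. The second is $\lambda I\preceq V_T$. The third is $\log(1+a)\le a$, applied to the eigenvalues of $2TV_T^{-1/2}\Sigma_PV_T^{-1/2}$. The last is Eq.~\eqref{eq:det} with $n=T$, because $\tr(V_T^{-1}\Sigma_P)=\sum_xP(x)\|\psi(x)\|^2_{V_T^{-1}}\le m_T$.

\paragraph{Part (ii).}
Since $P\ge\alpha\pi$ and $1/T\ge\alpha/M$, we have $G_P\succeq(\alpha/M)V_M$. As $M\le T$, Eq.~\eqref{eq:det} gives $s_P(x)^2\le Mm_M/\alpha\le3\gamma_T/\alpha$. \qed

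\section{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

Write $f=\psi(\cdot)^\top\theta$ with $\|\theta\|_2\le B$, and put $h=G_P^{-1}\psi(x)$. Then $\hat f(x)=h^\top\psi(y)f(y)$, so
\[
\E\bigl[\hat f(x)^2\bigr]\le B^2h^\top\Sigma_Ph,\qquad
\E[\hat f(x)]-f(x)=h^\top(\Sigma_P-G_P)\theta=-\rho\,h^\top\theta .
\]
The left-hand side of the lemma is therefore at most $B^2(h^\top\Sigma_Ph+\rho\|h\|_2^2)=B^2h^\top G_Ph=B^2s_P(x)^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\E_t$ denote expectation given $H_{t-1}$ and $f_t$. Under $\E_t$, the objects $f_t,Q_t,P_t,s_t$ are fixed and $x_t\sim P_t$. Since $\beta=B\sqrt\rho$, Lemma~\ref{lem:moment} gives $|\E_t\hat f_t-f_t|\le\beta s_t$ and $\E_t\hat f_t^2\le B^2s_t^2$. Thus, pointwise on $\X$,
\begin{equation}
\label{eq:u}
f_t\le\E_tu_t\le f_t+2\beta s_t,\qquad \E_tu_t^2\le2(B^2+\beta^2)s_t^2 .
\end{equation}
By Cauchy--Schwarz, Lemma~\ref{lem:width}(ii), and $\alpha<1$,
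\[
u_t(x)\le Bs_t(x)s_t(x_t)+\beta s_t(x)\le\frac{3B\gamma_T+\beta\sqrt{3\gamma_T}}{\alpha}\le\frac1\eta .
\]
Fix $x\in\X$ and let $D_t=\log Q_{t+1}(x)-\log Q_t(x)$. Using $\log w\le w-1$, and $e^a\le1+a+a^2$ for $a\le1$, we get
\[
D_t=\eta u_t(x)-\log Q_t[e^{\eta u_t}]\ge\eta u_t(x)-Q_t[\eta u_t+\eta^2u_t^2].
\]
Take $\E_t$ and insert Eq.~\eqref{eq:u}:
\[
f_t(x)-Q_t[f_t]\le\frac{\E_tD_t}{\eta}+Q_t\bigl[2\eta(B^2+\beta^2)s_t^2+2\beta s_t\bigr].
\]
Multiply by $1-\alpha$ and add the inequality $\alpha(f_t(x)-\pi[f_t])\le2\alpha B$. We have $(1-\alpha)Q_t\le P_t$, and Lemma~\ref{lem:width}(i) gives $P_t[s_t]^2\le P_t[s_t^2]\le4\gamma_T$. Since $P_t[f_t]=\E_tf_t(x_t)$, it follows that
\[
\E_t\bigl[f_t(x)-f_t(x_t)\bigr]\le2\alpha B+\frac{1-\alpha}{\eta}\E_tD_t+8\eta(B^2+\beta^2)\gamma_T+4\beta\sqrt{\gamma_T}.
\]
Take expectations and sum over $t$. As $\sum_tD_t=\log(|\X|\,Q_{T+1}(x))\le\log|\X|$ and $T\beta^2=\lambda B^2$, this is Eq.~\eqref{eq:main}. \qed

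\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

Here $\E_t$ denotes expectation given $H_{t-1}$ and $f_1,\dots,f_t$.

\paragraph{One round.}
Fix $t$ and $x$, and write $g=\eta\hat f_t(x)$, $\mu=\eta f_t(x)$, $b=\E_tg-\mu$, and $v=\eta^2B^2s_t(x)^2$. Lemma~\ref{lem:moment} says that $\E_tg^2+b^2/\rho\le v$. Since $2|b|\le\rho+b^2/\rho$, we get $|b|+\frac12\E_tg^2\le\frac12(\rho+v)$. By $\sqrt{1+a}\le1+a/2$, for either sign,
\begin{equation}
\label{eq:pm}
\E_t\Bigl[\pm g+\sqrt{1+g^2+2v}\Bigr]\le1\pm\mu+|b|+\tfrac12\E_tg^2+v\le1\pm\mu+\tfrac12\rho+\tfrac32v .
\end{equation}
With the plus sign, the bracket is $\Phi_t(x)$. With the minus sign, it is $(1+2v)/\Phi_t(x)$, and the right-hand side is at most $(1+2v)(1-\mu+\rho/2)$ because $\mu\le1/4$. Therefore
\begin{equation}
\label{eq:inv}
\E_t\bigl[1/\Phi_t(x)\bigr]\le1-\mu+\rho/2\le e^{-\eta f_t(x)+\rho/2}.
\end{equation}

\paragraph{All rounds.}
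Let $W(x)=\prod_{t=1}^T\Phi_t(x)$ and $F(x)=\sum_{t=1}^Tf_t(x)$. The update gives $\sum_xW(x)=|\X|\prod_tP_t[\Phi_t]$. By $\log w\le w-1$, Eq.~\eqref{eq:pm} with the plus sign, and Lemma~\ref{lem:width}(i),
\[
\E\Bigl[\max_x\log W(x)\Bigr]\le\log|\X|+\eta\,\E\Bigl[\sum_{t=1}^Tf_t(x_t)\Bigr]+\frac\lambda2+6\eta^2B^2T\gamma_T .
\]
Iterating Eq.~\eqref{eq:inv} gives $\E[e^{\eta F(x)}/W(x)]\le e^{\lambda/2}$ for each $x$. By concavity of the logarithm,
\[
\E\Bigl[\max_x\bigl(\eta F(x)-\log W(x)\bigr)\Bigr]\le\log\sum_x\E\Bigl[\frac{e^{\eta F(x)}}{W(x)}\Bigr]\le\log|\X|+\frac\lambda2 .
\]
The left-hand sides of the last two displays sum to at least $\eta\,\E[\max_xF(x)]$. Adding the displays and dividing by $\eta$ proves the theorem. \qed

\end{document}
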